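# AdaGrad stepsizes: Sharp limits at the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad-Norm is said to tune its stepsize to the unknown smoothness of the loss, but the existing convergence theory only bounds the stepsize at which it settles. We determine this stepsize for losses with bounded gradients, when the initial step is unstable and the scale parameter $\eta$ is large. On nonconvex stochastic problems with finitely many interpolating points and nondegenerate noise, the algorithm selects the point that tolerates the largest stepsize $1/\beta^*$, where stability is measured by a Lyapunov exponent. The final accumulator is $\eta\beta^*$ plus an overshoot that converges, without rescaling, to a Rayleigh law independent of the initialization. In the batch setting, for convex losses whose curvature peaks at the minimizer, the final accumulator is $\eta L/2+L^2/(4\kappa\eta)+o(1/\eta)$, where $\kappa$ is given by a fourth derivative. In both settings the learned stepsize is barely stable. Each further digit of accuracy costs order $\eta$ iterations with noise and order $\eta^2$ without it.

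## 1 Introduction

Stochastic gradient descent (SGD) minimizes $F:\mathbb R^d\to\mathbb R$ by stepping against unbiased estimates $G_j$ of $\nabla F(x_j)$. Its stepsize must lie below a threshold that the user rarely knows. AdaGrad-Norm replaces this choice by the rule
$$
b_{j+1}^2=b_j^2+\|G_j\|^2,\qquad x_{j+1}=x_j-\frac{\eta}{b_{j+1}}G_j. \tag{1}
$$
Ward, Wu and Bottou (2020) proved that (1) finds approximate stationary points of $L$-smooth nonconvex losses for all $\eta,b_0>0$.

### 1.1 The stepsize that AdaGrad-Norm learns

When gradients are exact, or when all stochastic gradients vanish at a solution, $b_j$ can have a finite limit $b_\infty$. Ward et al. explain the robustness of the method through this limit: an overly large initial step causes instability, which inflates $b_j$ until it is of order $\eta L$. We ask the next question.

*Which stepsize $\eta/b_\infty$ does the algorithm end up with, and at which solution?*

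The order of magnitude does not settle this. The stepsizes $1/L$ and $1.999/L$ can give very different speeds, and with noise there are several inequivalent stability thresholds.

We work with large $\eta$ and an unstable initial step. For a distant starting point, this is the regime produced by the recommendation of Ward et al. to take $\eta=F(x_0)-F^*$ and $b_0$ tiny.

### 1.2 Main contributions

Informally, our two theorems are as follows.

- **Stochastic setting** (Theorem 2.1). Each interpolating point has a critical stepsize, at which the Lyapunov exponent of linearized SGD vanishes. Let $z^*$ have the largest one, $1/\beta^*$. With probability tending to one, AdaGrad-Norm converges to $z^*$, and
$$\mathbb P(b_\infty-\eta\beta^*>y)\to e^{-c_*y^2},\qquad y\ge0.$$
The constant $c_*$ does not depend on $x_0$ or $b_0$. At the learned stepsize, linearized SGD diverges in mean square.

- **Deterministic setting** (Theorem 2.2). For almost every initialization,
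$$b_\infty=\frac{\eta L}{2}+\frac{L^2}{4\kappa\eta}+o(\eta^{-1}).$$
Reaching $\|\nabla F\|^2\le\varepsilon$ takes about $\frac{\kappa}{2L}\eta^2\log(1/\varepsilon)$ iterations as $\varepsilon\to0$. Ward et al. attribute the factor $(\eta L)^2$ in their bound to worst-case analysis and suggest that a random $x_0$ might help. The quadratic dependence on $\eta$ survives random initialization.

### 1.3 Previous work

AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). The analysis of Ward et al. bounds $b_\infty$ by a multiple of $(F(x_0)-F^*)/\eta+\eta L(1+\log(\eta L/b_0))$ when $b_0<\eta L$. Upper bounds on the accumulator also underlie the linear rates of Xie et al. (2020) and the iterate convergence of Traoré and Pauwels (2021).

The closest work is Collins-Woodfin et al. (2024). They derive learning-rate curves in a high-dimensional limit and find the order of the limiting AdaGrad-Norm stepsize for noiseless least squares. We fix the dimension and identify the limit, its first correction and the selected solution. The analogous question for the limiting gain of an adaptive controller was studied by Townley (1996).

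Cohen et al. (2022) observed adaptive methods at the edge of stability. Damian et al. (2023) explained the stabilization of gradient descent by higher derivatives, and Lavie et al. (2026) found marginal stability for normalized SGD in a random-feature model. For constant-stepsize SGD, Wu et al. (2018) proposed a mean-square criterion for admissible minima, and Chemnitz and Engel (2024) proved a Lyapunov-exponent criterion. Theorem 2.1(1) is an adaptive counterpart of the latter. Such criteria say which limits are possible, while Theorem 2.1(2) says which one occurs.

Our test functions follow Baxendale and Stroock (1988), and our use of occupation measures follows Kurtz (1992). The Rayleigh law was suggested by Brownian motion with inert drift (Knight, 2001; White, 2007). Lemma 4.1 adapts the argument of Lee et al. (2019).

### 1.4 Future work

The limits are taken for a fixed problem, and we do not estimate how large $\eta$ must be. The stochastic theorem requires continuously distributed data and isolated solutions. Finite data sets and manifolds of minimizers remain open.

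Bounded gradients are essential to the mechanism. For noiseless least squares, multiplying $x_0-x^*$, $b_0$ and $\eta$ by a common factor leaves every stepsize unchanged, so that case needs a different description.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\hat v=v/\|v\|$, $t^+=\max(t,0)$ and $\pi(f)=\int f\,d\pi$. The inverse stepsize is $\beta_j=b_j/\eta$, and $\mathbb E_j$ is expectation given the history up to $(x_j,b_j)$. Positive constants $c,C$ may change between occurrences.

## 2 The limiting stepsize of AdaGrad-Norm

Let $G_j=G(x_j,\xi_j)$, where the $\xi_j$ are independent copies of $\xi$, the map $G(\cdot,\xi)$ is continuous, and $\mathbb EG(x,\xi)=\nabla F(x)$. Let $\mathcal Z\subset\mathbb R^d$ be finite and nonempty, and set
$$X=\mathbb R^d\setminus\mathcal Z,\qquad r(x)=\min\{1,\operatorname{dist}(x,\mathcal Z)\}.$$
In the following assumptions, $K=K(\xi)\ge1$ has finite moments of all orders.

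1. **Bounded gradients.** $\|G(x,\xi)\|\le K$, and $\liminf_{\|x\|\to\infty}\langle\nabla F(x),\hat x\rangle>0$.
2. **Interpolation.** For each $z\in\mathcal Z$ there is a random matrix $H_z$ with $\|H_z\|\le K$ and $\|G(z+v,\xi)-H_zv\|\le K\|v\|^2$ for $\|v\|\le1$.
3. **Nondegenerate noise.**
   - (a) For some $a,C>0$, we have $\mathbb P(\|G(x,\xi)-w\|\le t\,r(x))\le Ct^a$ for all $x\in X$, $w\in\mathbb R^d$ and $t>0$.
   - (b) For each $z$ and compact interval $\mathcal J\subset(0,\infty)$, the laws of $(I-H_z/\beta)u$, for $\|u\|=1$ and $\beta\in\mathcal J$, dominate a common positive multiple of Lebesgue measure on some ball.
   - (c) SGD with any constant stepsize, started anywhere in $X$, visits any given set of positive Lebesgue measure with positive probability.

The loss may have other local minima and saddles. Section 5 verifies the assumptions for linear and nonlinear regression with Gaussian data.

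For independent copies $A_i$ of $A=I-H_z/\beta$, define
$$
\chi_z(\beta)=\lim_{n\to\infty}\frac1n\mathbb E\log\|A_n\cdots A_1u\|,\qquad
\beta_z=\inf\{\beta>0:\chi_z(\beta)\le0\},\qquad \beta^*=\min_z\beta_z.
$$
By Lemma 3.2, the limit exists, is continuous in $\beta$, and does not depend on the unit vector $u$.

**Theorem 2.1 (AdaGrad-Norm: limit in the stochastic setting).** *Suppose Assumptions 1–3 hold and $x_0\in X$.*

*(1) Let $\eta\ge1$ and $b_0>0$. Almost surely on $\{b_\infty<\infty\}$, the iterates converge to some $z\in\mathcal Z$, with $b_\infty\ge\eta\beta_z$ and*
$$\lim_{j\to\infty}j^{-1}\log\|x_j-z\|=\chi_z(b_\infty/\eta).$$

*(2) Suppose also that $0<\beta^*<\infty$, that the minimum is attained at a single point $z^*$, and that $\chi_{z^*}$ has a negative derivative at $\beta^*$. There is $c_*>0$, depending only on the problem, with the following property. If $\eta\to\infty$ with $\|x_0\|=O(\eta)$ and $\limsup b_0/\eta<\beta^*$, then*
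$$
\mathbb P(x_j\to z^*)\to1,\qquad \mathbb P(b_\infty-\eta\beta^*>y)\to e^{-c_*y^2}\quad(y\ge0).
$$

The constant is given in (12). Together, the two parts show that the final convergence exponent is asymptotically $-|\chi_{z^*}'(\beta^*)|\mathcal R/\eta$, with $\mathcal R$ a Rayleigh variable.

By (3) below, small positive moments of linearized SGD at $z^*$ grow exponentially for $\beta$ near $\beta^*$. By Jensen's inequality, so does the second moment. The learned stepsize therefore lies outside the range of mean-square stability.

Heuristically, $\log\|x_j-z^*\|$ is a random walk reflected from above, with drift proportional to $-y/\eta$, where $y=b_j-\eta\beta^*$. Each visit to the top raises $y$ by order $1/\eta$, and is the last visit with probability proportional to $y/\eta$. The final value of $y$ should then have a linear hazard rate, which characterizes the Rayleigh law.

Without noise the overshoot is much smaller. Let $F\in C^4$ be convex and $L$-smooth, with $\|\nabla F\|\le\gamma$. Suppose that its Hessian at a minimizer $x^*$ is positive definite and has $L$ as a simple eigenvalue, with unit eigenvector $e$. Since $\nabla^2F(x)[e,e]$ is then maximal at $x^*$,
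$$
\nabla^3F(x^*)[e,e,\cdot]=0,\qquad \kappa:=-\tfrac16\nabla^4F(x^*)[e,e,e,e]\ge0. \tag{2}
$$

**Theorem 2.2 (AdaGrad-Norm: limit in the deterministic setting).** *Let $F$ be as above with $\kappa>0$, and let $G_j=\nabla F(x_j)$. For every $\eta$, we have $b_\infty\ge\eta L/2$ for Lebesgue almost every $(x_0,b_0)$. If $\eta\to\infty$ along such initializations, with $\|x_0\|=O(\eta)$ and $\limsup b_0/\eta<L/2$, then*
$$
b_\infty=\frac{\eta L}{2}+\frac{L^2}{4\kappa\eta}+o(\eta^{-1}),\qquad
\lim_{j\to\infty}\frac{\log\|x_j-x^*\|}{j}=-\frac{L/\kappa+o(1)}{\eta^2}.
$$

## 3 Proof of Theorem 2.1

Section 3.1 constructs the test functions, and Section 3.2 contains the main argument.

### 3.1 Ingredients

One step from $(x,\beta)$ is
$$\beta_+^2=\beta^2+\eta^{-2}\|G\|^2,\qquad x_+=x-G/\beta_+.$$
We allow $\eta=\infty$, which gives constant-stepsize SGD. Write $\mathcal Df=\mathbb Ef(x_+,\beta_+)-f(x,\beta)$, and write $\mathcal D_*$ when $\eta=\infty$ and $\beta=\beta^*$. We abbreviate $r=r(x)$ and $r_+=r(x_+)$.

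Estimates are uniform over $x\in X$, $\eta\in[1,\infty]$ and $\beta$ in a fixed compact interval $\mathcal J\subset(0,\infty)$. Call a family of random variables $Y$ *light* if $\mathbb Ee^{c|Y|}\le C$ uniformly.

**Lemma 3.1.** *We have $\|G\|\le2Kr$, $\mathbb P(\|G\|\ge cr)\ge1/2$, and*
$$0\le\beta_+-\beta\le\|G\|/\eta,\qquad \|x_+-x+G/\beta\|\le C\|G\|^2/\eta.$$
*The variables $\log(r_+/r)$ and $\log\|Au\|$, for $\|u\|=1$, are light. In particular, $x_+\in X$ almost surely.*

*Proof.* The first four claims follow directly from the assumptions and the update. They give $r_+/r\le CK$, and clearly $\|Au\|\le CK$. It remains to bound the lower tails.

For $M\ge1$, the map $G\mapsto G/\beta_+$ has symmetric Jacobian at least $cM^{-3}I$ on $\{\|G\|\le M\}$. The vectors $G$ in this ball for which $\|x_+-z\|\le tr$ thus form a set of diameter at most $CM^3tr$. For $t<1$, Assumption 3(a) gives
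$$\mathbb P(r_+\le tr)\le C(M^3t)^a+\mathbb P(K>M).$$
Taking $M=t^{-1/6}$ bounds this by $Ct^c$. Finally, $H_zu=\lim_{\rho\downarrow0}G(z+\rho u,\xi)/\rho$, so Assumption 3(a) also gives $\mathbb P(\|H_zu-\beta u\|<t)\le Ct^a$. ∎

Fix $z\in\mathcal Z$. The next lemma removes the dependence of the linearized growth on the direction.

**Lemma 3.2.** *There are Hölder functions $\phi,\psi$ on $S^{d-1}\times\mathcal J$ and a continuous function $\nu>0$ on $\mathcal J$ such that*
$$Y=\log\|Au\|+\phi(\widehat{Au},\beta)-\phi(u,\beta),\qquad Y'=\psi(\widehat{Au},\beta)-\psi(u,\beta)$$
*satisfy $\mathbb EY=\chi_z(\beta)$ and $\mathbb E(Y^2+Y')=\nu(\beta)$. The function $\chi_z$ is continuous, and uniformly as $\theta\downarrow0$,*
$$
\Xi_\theta(u,\beta):=\mathbb Ee^{\theta(Y+\theta Y'/2)}-1=\theta\chi_z(\beta)+\tfrac12\theta^2\nu(\beta)+O(\theta^3). \tag{3}
$$

*Proof.* Let $Qf(u,\beta)=\mathbb Ef(\widehat{Au},\beta)$. Moving $(u,\beta)$ by a distance $\rho$ moves $Au$ by at most $CK\rho$, and moves $\widehat{Au}$ by at most $CK\rho/\|Au\|$. By Lemma 3.1, $Q$ is bounded on the Hölder space $C^h$ for all small $h$.

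Assumption 3(b) is a Doeblin condition. Hence $Q^nf$ converges geometrically in the supremum norm to a function $\bar f(\beta)$. For $f\in C^h$, the differences $Q^{n+1}f-Q^nf$ decay geometrically in that norm and grow at most geometrically in $C^h$. The inequality $\|g\|_{C^{\lambda h}}\le C\|g\|_\infty^{1-\lambda}\|g\|_{C^h}^\lambda$ shows that they decay geometrically in $C^{\lambda h}$ for small $\lambda$. Thus $\bar f$ and $g=\sum_{n\ge0}(Q^nf-\bar f)$ are Hölder, and $f+Qg-g=\bar f$.

Apply this to $f=\mathbb E\log\|Au\|$, which is Hölder because $|\log s-\log t|\le h^{-1}(|s-t|/\min(s,t))^h$. This gives $\phi$, and telescoping gives $\bar f=\chi_z$.

Next apply it to $f=\mathbb EY^2$, which is Hölder by the same bounds and Cauchy–Schwarz. This gives $\psi$ and $\nu$. By Assumption 3(b), $Y$ is not almost surely zero, so $f>0$ and $\nu>0$. Since $Y$ is light and $Y'$ is bounded, Taylor expansion proves (3). ∎

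Extend $\phi$ and $\psi$ to all $\beta>0$ by projecting $\beta$ onto $\mathcal J$. Choose $r_0\le1/2$ so that points of $\mathcal Z$ are at least $6r_0$ apart. Let $\omega$ be a continuous cutoff equal to one on $B=B(z,r_0)$ and zero outside $B(z,2r_0)$. With $v=x-z$, define
$$
V_\theta=\omega(x)\left[\log\|v\|+\phi(\hat v,\beta)+\tfrac\theta2\psi(\hat v,\beta)\right],\qquad W_\theta=e^{\theta V_\theta}.
$$
For $0<\theta\le1$, the function $W_\theta$ is uniformly bounded and is comparable to $r^\theta$ on $B$. We add a superscript $z$ when needed.

**Lemma 3.3.** *The increments of $V_\theta$ are light. There is $h>0$ such that, for all small $\theta>0$,*
$$
\mathcal DV_0=\mathbf 1_B\chi_z(\beta)+O(r^h),\qquad
\mathcal DW_\theta=W_\theta(\mathbf 1_B\Xi_\theta+\theta w),\quad |w|\le Cr^h. \tag{4}
$$
*If $\chi_z(\beta^*)=0$ and $(\theta,\beta,\eta)\to(0,\beta^*,\infty)$, then $w$ converges locally uniformly on $X$ to the continuous function $\mathcal D_*V_0$.*

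*Proof.* Let $\tilde Y=V_\theta(x_+,\beta_+)-V_\theta(x,\beta)$. Note that $V_\theta=\mathbf 1_{B(z,2r_0)}\log r+O(1)$, and that a step crossing the boundary of this ball requires $Kr\ge c$. Therefore
$$|\tilde Y|\le C+\log K+|\log(r_+/r)|,$$
and $\tilde Y$ is light. So is $\bar Y=\mathbf 1_B(Y+\theta Y'/2)$, evaluated at $u=\hat v$.

We claim that $|\tilde Y-\bar Y|\le Cr^c$ outside an event of probability at most $Cr^c$. Only small $r$ matters. Near a point of $\mathcal Z$ other than $z$, both variables vanish unless $Kr\ge c$.

Near $z$, discard the events $K>r^{-1/8}$ and $\|A\hat v\|<r^{1/4}$. Lemma 3.1 gives $x_+-z=Av+O(K^2r^2)$, a relative error of $O(r^{1/2})$. Also $x_+\in B$ and $\beta_+-\beta\le2r^{7/8}$. Hölder continuity of $\phi$ and $\psi$ proves the claim.

Now (4) follows from Cauchy–Schwarz and
$$|e^{\theta\tilde Y}-e^{\theta\bar Y}|\le\theta|\tilde Y-\bar Y|e^{\theta(|\tilde Y|+|\bar Y|)}.$$
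For the last assertion, let $x$ also converge in $X$. Then $(e^{\theta\tilde Y}-1)/\theta$ converges almost surely to the increment of $V_0$ under SGD with stepsize $1/\beta^*$. It is uniformly integrable, and $\Xi_\theta/\theta\to0$ by (3). ∎

Choose $R$ so that $r(x)=1$ and $\langle\nabla F(x),\hat x\rangle\ge c$ for $\|x\|\ge R$. Put $\Gamma(x)=(\|x\|-R)^+$.

**Lemma 3.4.** *Under the hypotheses of Theorem 2.1(2), the following hold.*

*(a) For each sufficiently small $p\in(0,h)$ and all $\beta$ close enough to $\beta^*$, we have $\mathcal DW_p^z\ge c_pr^p$ near $z$, and $\mathcal D\sum_zW_p^z\ge c_pr^p-C_pr^2$ on $X$.*

*(b) For large $\eta$ and $k\in\{2,4\}$, we have $\mathcal D\Gamma^k\le Cr^2-c\Gamma^{k-1}$.*

*(c) SGD with stepsize $1/\beta^*$ has a $\sigma$-finite invariant measure $\pi$ on $X$, unique up to a constant factor. It charges every set of positive Lebesgue measure.*

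*Proof.* By continuity, $\chi_z(\beta^*)\ge0$ for every $z$. So (3) gives $\Xi_p\ge cp^2$ for $\beta$ near $\beta^*$, and (a) follows from (4), since $r^h=o(r^p)$.

For (b), use Taylor's formula. The Hessian of $\Gamma^k$ is $O(\Gamma^{k-2})$, while $\mathbb E(x_+-x)=-\nabla F/\beta+O(1/\eta)$ and $\|x_+-x\|\le CKr$. Thus $\mathcal D\Gamma^k\le-c\Gamma^{k-1}+C(1+\Gamma^{k-2})r^2$, which implies (b).

For (c), we use the following standard result (Meyn and Tweedie, 2009, Proposition 6.2.8 and Theorems 9.1.8, 10.4.4 and 10.4.9). Suppose a Lebesgue-irreducible Feller chain on $X$ admits a function that is bounded below, has relatively compact sublevel sets, and has nonpositive drift off a compact set. Then the chain is recurrent and has an invariant measure as in (c).

Our chain is Feller, and it is irreducible by Assumption 3(c). Consider
$$\Lambda=\Gamma^2+\sum_z\int_0^p\frac{1-W_\theta^z}{\theta}\,d\theta.$$
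This function is bounded below and tends to infinity at infinity. It also tends to infinity at each $z$, because $W_\theta^z\le(Cr)^\theta$ there. By (3) and (4), $\mathcal D_*\Lambda\le-cr^p+Cr^h<0$ near $\mathcal Z$. By (b), its drift is also negative for large $\|x\|$. ∎

### 3.2 Main proof

#### 3.2.1 Proof of the first statement

On $\{b_\infty<\infty\}$ we have $G_j\to0$. Since $\|G_j\|\ge cr(x_j)$ with conditional probability at least $1/2$, the conditional Borel–Cantelli lemma gives $r(x_j)\to0$. The steps tend to zero, so $x_j$ converges to a single $z\in\mathcal Z$.

It suffices to work on the event that all $\beta_j$ lie in $\mathcal J=[1/n,n]$, for an integer $n$. While $\beta_j\in\mathcal J$, the increments of $V_0^z$ have bounded conditional variance. By (4), their conditional means tend to $\chi_z(\beta_\infty)$ when $x_j\to z$. The martingale strong law gives
$$j^{-1}\log\|x_j-z\|\to\chi_z(\beta_\infty).$$
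This limit cannot be positive, so $\beta_\infty\ge\beta_z$.

#### 3.2.2 The initial transient

For a level $\ell$, let $\tau$ be the first index with $b_\tau>\ell$. Then $\sum_{j<\tau}\min(\|G_j\|^2,1)\le\ell^2+1$. By Lemma 3.1, $\mathbb E\min(\|G\|^2,1)\ge cr^2$ and $\mathbb E\|G\|^6\le Cr^2$. Consequently,
$$
\mathbb E\sum_{j<\tau}r(x_j)^2\le C(\ell^2+1),\qquad
\mathbb E\sup_{j<\tau}\|G_j\|^2\le C(\ell^2+1)^{1/3}. \tag{5}
$$

Choose $\bar\beta$ with $\limsup\beta_0<\bar\beta<\beta^*$, and fix a small $\delta>0$. Let $\tau_1$ be the first index with $\beta_j>\delta$. It is finite by part (1).

When $r(x_j)=1$,
$$\mathbb E_j\|x_{j+1}-x_j\|\le\frac{C\eta}{1+b_j}\le C\eta\,\mathbb E_j\min(b_{j+1}-b_j,1).$$
Every other step ends in $B(0,R+\eta)$. Hence, for large $\eta$,
$$\mathbb E\|x_{\tau_1}\|\le\|x_0\|+R+\eta+C\eta(\delta\eta+1)\le C\delta\eta^2.$$

The inequality $\|x+v\|\le\|x\|+\langle\hat x,v\rangle+\|v\|^2/(2\|x\|)$ gives a radius $R_\delta$ with the following property. If $\|x_j\|>R_\delta$, $\beta_j\in[\delta,\bar\beta]$ and $\eta$ is large, then $\mathbb E_j\|x_{j+1}\|\le\|x_j\|-c$, with $c$ independent of $\delta$.

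Let $\tau_2$ be the first index from $\tau_1$ on with $\|x_j\|\le R_\delta$ or $\beta_j>\bar\beta$. Optional stopping gives $\mathbb E(\tau_2-\tau_1)\le C\delta\eta^2$. Together with (5), this yields
$$\mathbb E\left[\beta_{\tau_2}^2-\max(\beta_0,\delta)^2\right]\le C\delta+o(1).$$
The integrand is nonnegative, so $\mathbb P(\beta_{\tau_2}>\bar\beta)\le C\delta+o(1)$.

Since $\delta$ is arbitrary, the strong Markov property reduces part (2) to arbitrary sequences of initial conditions with $x_0\in X$ bounded and $\beta_0\in[\delta,\bar\beta]$. We assume this from now on, and take $\mathcal J=[\delta,\beta^*+1]$.

#### 3.2.3 Averaging in the critical window

Set
$$y_j=b_j-\eta\beta^*,\qquad \tau(y)=\inf\{j:y_j>y\},\qquad S_\eta(y)=\mathbb P(y_\infty>y).$$
By Helly's theorem we may assume that $S_\eta\to S$ pointwise, and it suffices to identify $S$. Part (1) gives $S(y)=1$ for $y<0$. By (5), the expected overshoot of $y_j$ at any fixed level is $O(\eta^{-1/3})$.

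Fix $y'<y''$ and define
$$\langle f\rangle_\eta=\frac1\eta\,\mathbb E\sum_{\tau(y')\le j<\tau(y'')}f(x_j,\beta_j).$$
In this window, $\beta_j=\beta^*+O(1/\eta)$. Whenever we telescope a drift below, we first stop at a finite time and then let that time tend to infinity.

Let $q(x)=\mathbb E\|G(x,\xi)\|^2$, which is comparable to $r^2$. Since $\eta(y_{j+1}-y_j)=\|G_j\|^2/(\beta_j+\beta_{j+1})$, Lemma 3.1 gives
$$\eta\,\mathbb E_j(y_{j+1}-y_j)=\frac{q(x_j)}{2\beta^*}\bigl(1+O(1/\eta)\bigr).$$
Up to two overshoots, the increments in the window sum to $(\min(y_\infty,y'')-y')^+$. Hence
$$
\langle q\rangle_\eta\to2\beta^*\int_{y'}^{y''}S(y)\,dy. \tag{6}
$$

In particular, $\langle r^2\rangle_\eta$ is bounded. Telescoping Lemma 3.4(a) then bounds $\langle r^p\rangle_\eta$ for every $p>0$.

Lemma 3.4(b) with $k=4$, together with (5), gives $\mathbb E[\Gamma^4(x_{\tau(y')});\tau(y')<\infty]\le C\eta^2$. The corresponding expectation of $\Gamma^2$ is thus at most $C\eta$. Applying the case $k=2$ inside the window, we conclude that
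$$
\limsup_{\eta\to\infty}\langle r^p+\Gamma\rangle_\eta<\infty\qquad\text{for every }p>0. \tag{7}
$$

Along a further subsequence, the measures $\langle\cdot\rangle_\eta$ therefore converge vaguely on $X$ to a Radon measure $\mu$. Call functions $f_\eta(x,\beta)$ *admissible with limit $f$* if $|f_\eta|\le Cr^p$ for some $p>0$, and $f_\eta$ converges to the continuous function $f$ locally uniformly on $X$, uniformly over the window. By (7), applied with exponent $p/2$, such functions satisfy $\langle f_\eta\rangle_\eta\to\mu(f)$.

Now let $f$ be bounded and continuous on $\mathbb R^d$, and Hölder at each point of $\mathcal Z$. Then $\mathcal Df$ is admissible with limit $\mathcal D_*f$. Telescoping gives $\langle\mathcal Df\rangle_\eta=O(1/\eta)$, so
$$
\mu(\mathcal D_*f)=0. \tag{8}
$$
Taking $f\in C_c(X)$ shows that $\mu$ is invariant, and hence a multiple of $\pi$.

For the window $(-2,-1]$, this multiple is nonzero by (6). Thus (8) holds for $\pi$, and we may normalize $\pi$ by $\pi(q)=2\beta^*$. Equation (6) then determines $\mu$ for every window. For all admissible functions,
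$$
\langle f_\eta\rangle_\eta\to\pi(f)\int_{y'}^{y''}S(y)\,dy. \tag{9}
$$

#### 3.2.4 Finishing the proof of the second statement

From here on, $V,W,\chi$ and $\nu$ refer to $z^*$. Define $m=-\pi(\mathcal D_*V_0)$, which is finite by (4) and (7).

*The constant $m$ is positive.* Fix $p$ as in Lemma 3.4(a). Near $z^*$ we have $\mathcal D_*(V_0-W_p)\le Cr^h-c_pr^p\le0$. For large $M$, the function
$$g=\min(V_0-W_p,-M)$$
therefore satisfies $\mathcal D_*g\le0$ on all of $X$. Equation (8) applies to $g-V_0$, so $m=-\pi(\mathcal D_*g)\ge0$.

If $m=0$, then $\mathcal D_*g=0$ holds $\pi$-almost everywhere. Since $\pi$ is invariant, the chain started at $\pi$-almost any point of $\{g=-M\}$ would never leave that set. Both the set and its complement have nonempty interior, which contradicts Assumption 3(c).

*Levels are not crossed exponentially close to $\mathcal Z$.* Put
$$e_\eta(y)=\mathbb E\left[\min\left\{1,\frac1\eta\log\frac1{r(x_{\tau(y)})}\right\};\ \tau(y)<\infty\right].$$
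Fix $n\ge1$. Except with probability $O(\eta^{-1/3})$, every step crossing a level in $[-n,n]$ starts in the window $(-n-1,n]$. Lemma 3.1 gives $\mathbb E[\|G\|^2\log(1/r_+)]\le Cr$. Using that window,
$$\int_{-n}^ne_\eta(y)\,dy\le O(\eta^{-1/3})+\frac C\eta\langle r\rangle_\eta\to0.$$
Along a subsequence, $e_\eta(y)\to0$ for almost every $y$. Also $|1-W_\theta|\le C\min\{1,\theta(1+\log(1/r))\}$. For these $y$, and for $\theta=t/\eta$ with any fixed $t>0$, it follows that
$$
\mathbb E[W_\theta(x_{\tau(y)},\beta_{\tau(y)});\ \tau(y)<\infty]\to S(y). \tag{10}
$$

*The hazard rate.* Let $y'<y''$ satisfy (10), and set $\lambda=2|\chi'(\beta^*)|/\nu(\beta^*)$. By (3), uniformly in the window,
$$\Xi_{t/\eta}=\frac{t\,\nu(\beta^*)}{2\eta^2}\bigl(t-\lambda y_j+o(1)\bigr).$$
For large $\eta$, this is positive if $t>\lambda(y'')^+$ and negative if $0<t<\lambda y'$.

Telescope the identity (4) for $W_{t/\eta}$ over the window. If the window is entered but never left, then $\beta_\infty<\beta_z$ for every $z\ne z^*$, once $\eta$ is large. Part (1) then gives $x_j\to z^*$, so $W_{t/\eta}\to0$. By (10), the telescoped expectation tends to $S(y'')-S(y')$.

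The terms containing $w$ contribute $t\langle W_{t/\eta}w\rangle_\eta$. By Lemma 3.3 and (9), this tends to $-tm\int_{y'}^{y''}S$. Drop the terms containing $\Xi$ according to their sign, and let $t$ approach the relevant endpoint. We obtain
$$
\lambda m\,(y')^+\int_{y'}^{y''}S\ \le\ S(y')-S(y'')\ \le\ \lambda m\,(y'')^+\int_{y'}^{y''}S. \tag{11}
$$
For $y'\le0$, the left inequality is just monotonicity.

Since $S$ is monotone and (11) holds for almost all $y'<y''$, the function $S$ is locally Lipschitz, with $S'(y)=-\lambda m\,y^+S(y)$ almost everywhere. Therefore
$$
S(y)=e^{-c_*y^2}\quad(y\ge0),\qquad c_*=\frac{m\,|\chi'(\beta^*)|}{\nu(\beta^*)}>0. \tag{12}
$$
This limit depends on neither the subsequence nor the initialization. In particular, $y_\infty$ is tight, and part (1) gives $\mathbb P(x_j\to z^*)\to1$. ∎

## 4 Proof of Theorem 2.2

Translate so that $x^*=0$, and put $H=\nabla^2F(0)$. By convexity, $\|\nabla F\|$ is bounded away from zero outside every neighborhood of $0$.

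### 4.1 Lemmas

**Lemma 4.1.** *For every $\eta$, the pairs $(x_0,b_0)$ with $b_\infty<\eta L/2$ form a null set.*

*Proof.* Let $\Theta(x,b)=(x_+,b_+)$ be the map (1). Its Jacobian determinant is
$$(b/b_+)\det(I-\eta\nabla^2F(x)/b_+).$$
For each $x$, this vanishes for at most $d$ values of $b$. Hence preimages of null sets under $\Theta$ are null.

If $b_\infty<\eta L/2$, then $\nabla F(x_j)\to0$, and the orbit converges to a fixed point $(0,b)$ with $b<\eta L/2$. There $D\Theta=\operatorname{diag}(I-\eta H/b,1)$ is symmetric and has an eigenvalue below $-1$.

Split the space into the eigenspaces of modulus greater than one and their complement. Near the fixed point, if the first component of the difference of two orbits dominates the second, it continues to dominate and grows geometrically. So the points whose orbits stay in a small neighborhood lie on a Lipschitz graph over the complement, which is a null set.

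Countably many such neighborhoods cover these fixed points. Taking all iterated preimages finishes the proof. ∎

Write $x=ae+v$ with $v\perp e$, and set
$$u=a^2,\qquad s=\beta-\frac L2,\qquad \epsilon=\eta^{-2},\qquad D=2s+\kappa u-\frac{\epsilon L^2}{2\kappa},\qquad N=|D|+\|v\|^2.$$
The next lemma shows that the dynamics approach the curve $N=0$. This curve meets $x=0$ at the claimed value of $s$.

**Lemma 4.2.** *There are $c_1,C_1,M>0$ with the following property. For every $\delta>0$, the function $\Phi=N-\delta(|s|+M\epsilon)$ satisfies*
$$0\le s_+-s\le C_1\epsilon\|x\|^2,\qquad \Phi_+\le(1-c_1\|x\|^2)\Phi$$
*whenever $(x,s,\epsilon)$ is sufficiently close to zero.*

*Proof.* Here $o(\cdot)$ refers to $(x,s,\epsilon)\to0$. By (2), the components of $\nabla F(x)$ along $e$ and $e^\perp$ are
$$La-\kappa a^3+o(|a|^3)+O(u\|v\|+\|v\|^2),\qquad Hv+O(\|x\|\|v\|+|a|^3).$$
On $e^\perp$, the matrix $I-2H/L$ has norm less than one. The update therefore gives
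$$
\begin{aligned}
s_+&=s+\epsilon Lu(1+o(1))+O(\epsilon\|v\|^2),\\
a_+&=-a\left[1-\tfrac2L(2s+\kappa u)+o(|s|+u+\epsilon)\right]+O(u\|v\|+\|v\|^2),\\
\|v_+\|^2&\le(1-c)\|v\|^2+O(u^3).
\end{aligned} \tag{13}
$$
The first line gives $C_1$.

Let $\mathcal E=u(|s|+u+\epsilon)+\|v\|^2$. Squaring the second line and using $|a|^3\|v\|\le|a|(u^2+\|v\|^2)$, we find
$$
u_+=u-\frac{4u}{L}(2s+\kappa u)+o(\mathcal E),\qquad
D_+=\left(1-\frac{4\kappa u}{L}\right)D+o(\mathcal E). \tag{14}
$$
Now $u\le C(|D|+|s|+\epsilon)$, and $u|D|+\|v\|^2\ge\|x\|^2N$ near zero. Hence, for some $c_1>0$,
$$N_+\le(1-c_1\|x\|^2)N+o(1)\|x\|^2(|s|+\epsilon).$$
Since $|s_+|\ge|s|-C_1\epsilon\|x\|^2$,
$$\Phi_+-(1-c_1\|x\|^2)\Phi\le\|x\|^2\left[-c_1\delta(|s|+M\epsilon)+\delta C_1\epsilon+o(1)(|s|+\epsilon)\right].$$
With $M=\max(1,2C_1/c_1)$, the bracket is nonpositive near zero. ∎

### 4.2 Main proof

Fix a small $\delta>0$. By convexity and smoothness, $T=I-(2/L)\nabla F$ is nonexpansive. Equations (13) and (14) with $s=\epsilon=0$ show that $\|Tx\|<\|x\|$ for small $x\ne0$.

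For small $\rho$, we thus have $\|Tx\|\le\rho-2c_\rho$ on the sphere $\|x\|=\rho$, with $c_\rho>0$. Nonexpansiveness along rays gives
$$\|Tx\|\le\|x\|-2c_\rho\qquad(\|x\|\ge\rho).$$
Take $\rho$, and then $s_0>0$, small enough that the following hold for large $\eta$:

- Lemma 4.2 applies when $\|x\|\le2\rho$ and $|s|\le s_0$.
- The initial value of $s$ is below $-s_0$.
- We have $\gamma|1/\beta-2/L|\le c_\rho$ whenever $|\beta-L/2|\le2s_0$.

Each step raises $\beta^2$ by at most $\epsilon\gamma^2$. While $|s_j|\le s_0$, a step therefore reduces $\|x_j\|$ by at least $c_\rho$ if $\|x_j\|\ge\rho$, and the ball $\|x\|\le2\rho$ is invariant.

We next bound the iterates before this stage. Convexity gives
$$\|x_{j+1}\|^2\le\|x_j\|^2+\eta^2\frac{\|G_j\|^2}{b_{j+1}^2}\le\|x_j\|^2+2\eta^2\log\frac{b_{j+1}}{b_j}.$$
Just after the first visit to $\{\|x\|\ge1\}$, if there is one, we have $\|x_j\|=O(\eta)$ and $b_j\ge c$. Thus $\|x_j\|=O(\eta\sqrt{\log\eta})$ as long as $b_j\le\eta L$.

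Since $b_\infty\ge\eta L/2$, the sequence $s_j$ crosses $-s_0$. Within $O(\eta\sqrt{\log\eta})$ more steps, the iterates are in the invariant ball. These steps raise $s$ by $o(1)$, so $s\le-s_0/2$ on entry.

From then on Lemma 4.2 applies. Raising $s$ to $-s_0/4$ requires $\sum\|x_j\|^2\ge s_0/(4C_1\epsilon)$. Once $s_j\ge-s_0/4$, and as long as $s_j\le s_0$, we therefore have
$$
\left|2s_j+\kappa u_j-\frac{\epsilon L^2}{2\kappa}\right|+\|v_j\|^2\le\delta(|s_j|+M\epsilon)+e^{-c/\epsilon}. \tag{15}
$$
Because $u_j\ge0$, this forces $s_j\le C\epsilon$, so $s_j$ never reaches $s_0$. Hence $b_\infty<\infty$ and $x_j\to0$.

Let $j\to\infty$, then $\eta\to\infty$, then $\delta\to0$ in (15). This gives $s_\infty/\epsilon\to L^2/(4\kappa)$, which is the expansion of $b_\infty$.

For the rate, consider the first index with $s_j\ge-s_0/4$. For small $\delta$ and large $\eta$, (15) gives $\kappa u_j\ge|s_j|$ and $\|v_j\|^2\le2\delta|s_j|$. So $\|v_j\|\le|a_j|$ and $a_j\ne0$. By (13), these two conditions persist. Consequently,
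$$\frac{a_{j+1}}{a_j}\to1-\frac L{\beta_\infty}=-\left(1-\frac{L}{\kappa}\epsilon+o(\epsilon)\right).$$
Since $\|x_j\|$ is comparable to $|a_j|$, the rate follows. ∎

## 5 Examples

We work out the regression problem of Ward et al. analytically, replacing the square loss by $\log\cosh$ so that gradients are bounded.

### 5.1 Gaussian data

Let $g:\mathbb R^d\to\mathbb R^n$ be a $C^2$ residual map with at least one zero. Suppose its Jacobian $J(x)$ is everywhere injective and $g$ is affine outside a compact set. For $\xi\sim\mathcal N(0,I_n)$, take
$$F(x)=\mathbb E\log\cosh\langle\xi,g(x)\rangle,\qquad G(x,\xi)=\tanh\langle\xi,g(x)\rangle\,J(x)^\top\xi.$$
The choice $g(x)=x-x^*$ is linear regression, and other choices give nonconvex losses with several global minimizers.

The zero set $\mathcal Z$ is finite and $\|g\|\ge cr$. Assumptions 1 and 2 hold with $K=C(1+\|\xi\|^3)$ and $H_z=\zeta\zeta^\top$, where $\zeta=J(z)^\top\xi$. We check Assumption 3.

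For (a), write $\xi=\rho\hat\xi$. Outside an event of probability $O(\delta)$, the quantities $\rho$, $|\langle\hat\xi,\hat g\rangle|$ and $\|J^\top\hat\xi\|$ are all at least $\delta$. There $\partial_\rho\|G\|\ge c\delta^3r$. Since $\rho$ has a bounded density and is independent of $\hat\xi$, the probability in (a) is $O(\delta+t/\delta^3)$. Take $\delta=t^{1/4}$.

For (b), the vector $u-\langle\zeta,u\rangle\zeta/\beta$ has a positive density on $\{w:\langle w,u\rangle<1\}$, jointly continuous in $(w,u,\beta)$. This half-space contains the closed ball of radius $1/2$.

For (c), $G$ is unbounded as a function of $\xi$, so one step can reach arbitrarily distant points $x$, where $g$ is affine. If that affine map has no zero, the next iterate has an everywhere positive density. If it has a zero $x^\circ$, the density is positive on $B(x^\circ,\|x-x^\circ\|)$.

The threshold is explicit when $J(z)^\top J(z)=\lambda_zI$, as is always the case for $d=1$. With $U$ uniform on the sphere, let $f(t)=\frac12\mathbb E\log(1+U_1^2t(t-2))$, which has the sign of $t-2$. Conditioning on $t=\|\zeta\|^2/\beta$ shows that $\chi_z(\lambda_zb)$ is a smooth positive function of $b$ times
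$$\int_0^\infty f(t)\,t^{d/2-1}e^{-b(t-2)/2}\,dt.$$
This integral has a strictly negative derivative in $b$ and ranges from $+\infty$ to $-\infty$. It therefore has a unique zero $c_d$, so $\beta_z=c_d\lambda_z$ and $\chi_z'(\beta_z)<0$. The mean-square threshold is $(d+2)\lambda_z/2$, which is strictly larger by Jensen's inequality.

Suppose all zeros are of this form and a single one minimizes $\lambda_z$. Since $\nabla^2F(z)=\lambda_zI$, Theorem 2.1 says that AdaGrad-Norm selects the flattest global minimizer, even when started arbitrarily close to another one.

### 5.2 Batch setting

Let $F(x)=\frac1n\sum_{i=1}^n\log\cosh\langle a_i,x-x^*\rangle$. Suppose $\frac1n\sum_i a_ia_i^\top$ is positive definite with simple top eigenvalue $L$ and unit eigenvector $e$. Theorem 2.2 applies with $\kappa=\frac1{3n}\sum_i\langle a_i,e\rangle^4$. For $F(x)=\log\cosh x$, it gives
$$b_\infty=\frac\eta2+\frac{3}{4\eta}+o(\eta^{-1}),$$
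and the error eventually shrinks by a factor of only $1-(3+o(1))/\eta^2$ per step.
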